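\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\mb}{\bar\mu}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\tr}{tr}

\title{Invertibility of long indel models from unaligned sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequences that evolve on a phylogenetic tree by substitutions and
by insertions and deletions of segments of arbitrary length. For the
reversible long indel model we show that one unaligned sequence per leaf
gives consistent estimates of the tree, the edge lengths, the substitution
rates and the entire distribution of indel lengths. This distribution only
needs to have a finite mean. With exponential tails we can also recover
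either a different distribution on every edge, or distinct distributions
for insertions and deletions together with the root. The TKF92 model is
invertible in the same sense.
\end{abstract}

\section{Introduction}

Sequences that descend from a common ancestor carry a record of two kinds
of events: substitutions of single letters, and insertions and deletions
(indels) of segments. Suppose that we observe one sequence at each leaf of
an unknown tree. How much of the process can be read back? A model is
called \emph{invertible} if long sequences determine the tree, its edge
lengths and the rates of the process. Without this property no method of
inference can be consistent.

For substitution models the question is well understood. The
log-determinant distance gives the tree \cite{steel}, and under mild
conditions the transition matrix of every edge can be recovered too
\cite{chang}. Arguments of this kind use the following classical facts
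\cite{buneman,ph}.

\begin{lem}\label{additive}
Let $T$ be a tree whose internal vertices have degree three, with real
weights on its edges. Let $d(a,b)$ be the total weight of the path between
leaves $a$ and $b$. Each weight is a linear combination of the $d(a,b)$,
with coefficients depending only on $T$. If the weights are positive, then
for any four leaves exactly one of the three sums of the form
$d(a,b)+d(a',b')$ is smallest, and these choices determine $T$.
\end{lem}

The TKF91 model \cite{tkf91} adds indels of single sites. Thatte
\cite{thatte} proved that the true alignment of long TKF91 sequences
determines the tree and the scaled rates. He asked for similar results for
models in which longer segments are inserted and deleted, in particular the
TKF92 model \cite{tkf92} and the long indel model of Mikl\'os, Lunter and
Holmes \cite{mlh}, and for variants with equal insertion and deletion rates
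such as \cite{metzler}.

The subsequent theory that we know of concerns indels of single sites.
Evans and Warnow \cite{ew} identified the tree from the gaps of the true
alignment. Daskalakis and Roch \cite{dr} dispensed with the alignment and
recovered the tree from sequences of polynomial length. Ganesh and Zhang
\cite{gz} reduced the length to polylogarithmic when edges are short. Fan,
Legried and Roch \cite{flr} showed that a single sample of sequence lengths
does not give consistent distances. Xue, Legried and Fan \cite{xlf}
identified the tree and the TKF91 rates jointly from the \emph{law} of the
leaf sequences, and left long indels for future work. Real indels are long,
with lengths that often follow a power law, and likelihoods under the long
indel model are computed only approximately in practice; see the survey
\cite{mga}.

Here we answer Thatte's question for these models, and we do so without the
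alignment. For the long indel model the unknown is infinite dimensional,
since there is one rate for each indel length. We estimate all of these
rates consistently from a single sequence per leaf
(Theorem~\ref{main}). In the reversible case we assume only a finite mean
length, without which every site would be deleted at once. Under a tail
condition we also treat rates that change from edge to edge, and
irreversible rates. The latter reveal the root, in contrast with the root
independence proved for TKF91 in \cite{thatte}.

Section~\ref{model} describes the model and gives the main idea for two
sequences. Section~\ref{count} shows how to count patterns of homology
without an alignment. Section~\ref{multiple} proves the main theorem, and
Section~\ref{tkf92} treats TKF92. Open questions are in
Section~\ref{discussion}, and the laws of large numbers that we use are
proved in the Appendix.

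\section{The long indel model}\label{model}

Let $T$ be an unrooted tree with at least two labelled leaves and internal
vertices of degree three. Its edges have lengths $t_e>0$, and $d$ denotes
distance in $T$. The root $o$ is any point of $T$. The sequence at $o$
consists of $L$ independent letters with law $\pi>0$ on an alphabet of size
$q\ge2$. It evolves away from $o$, independently in different branches. An
edge $e$ carries rates $\lambda^e=(\lambda_k)_{k\ge1}$,
$\mu^e=(\mu_k)_{k\ge1}$ and a rate matrix $Q_e$, which act as follows.
\begin{enumerate}
\item Between any two adjacent sites, $k$ new sites with independent
letters of law $\pi$ are inserted at rate $\gamma^k\lambda_k$.
\item Every interval of $k$ consecutive positions is deleted at rate
$\mu_k$. The interval may overhang an end of the sequence, in which case
the sites that it covers are deleted.
\item Each letter is substituted according to $Q_e$. The $Q_e$ are
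nonnegative multiples of one rate matrix that is reversible for $\pi$.
\end{enumerate}
Each end of a nonempty sequence may also receive $k$ new sites, at a rate
bounded by the $k$th term of a fixed summable series. The rule for the
empty sequence will not matter.

Put $\lb=\sum k\lambda_k$ and $\mb=\sum k\mu_k$, and assume
$0<\lb+\mb<\infty$. Each site is deleted at rate $\mb$. Only products of
rates and times can be identified, so we scale time on each edge to make
\begin{equation}\label{scale}
\frac{\lb+\mb}{2}-\frac{\tr Q_e}{q-1}=1 .
\end{equation}
In particular $\lb+\mb\le2$. The rates have \emph{exponential tails} if
$\sum(\lambda_k+\mu_k)e^{kz}<\infty$ for some $z>0$.

We let $L\to\infty$ and $\gamma\to1$, with $\gamma\le1$ and everything else
fixed. The choice $\gamma=1$ is allowed. A quantity is \emph{recoverable}
if some function of the unaligned leaf sequences converges to it in
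probability. The model of \cite{mlh} has $\lambda=\mu$ and $\gamma<1$, and
TKF91 is its special case with indels of length one. At equilibrium its
root length is geometric and tends to infinity in probability as
$\gamma\to1$. Conditioning on this length, we see that our results cover
the equilibrium limit considered in \cite{thatte}.

We follow the \emph{gap} $i'-i$ between two sites $i<i'$. Set
$a_k=\lambda_k$, $a_{-k}=\mu_k$ and $a_0=-\sum(\lambda_k+\mu_k)$, and define
\[
A(m,n)=\min(m,n)\,a_{n-m}\qquad(m,n\ge1).
\]
Row $m$ of $A$ sums to $-\kappa(m)$, where
$\kappa(m)=\sum_k\min(k,m)\mu_k$ increases to $\mb$. So $A$ generates a
Markov chain that is killed at rate $\kappa(m)$ in state $m$. It does not
explode, since $\lb<\infty$. Let $U_t$ be its substochastic transition
matrix. The next lemma is stated for $\gamma=1$; in general $\lambda_k$ is
replaced by $\gamma^k\lambda_k$. Its first part is a form of the
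independence of ``chop zones'' in \cite{mlh}.

\begin{lem}\label{gaps}
\begin{enumerate}
\item[(i)] Sites $i_0<\dots<i_p$ with successive gaps $m_1,\dots,m_p$ all
survive for time $t$, and then have gaps $n_1,\dots,n_p$, with probability
$e^{-\mb t}\prod_lU_t(m_l,n_l)$.
\item[(ii)] Exchanging $\lambda$ and $\mu$ transposes $U_t$.
\item[(iii)] $\sum_nU_t(m,n)\ge e^{-\mb t}$ and $\sum_nU_t(m,n)/n\le1/m$.
\item[(iv)] If $t$ converges and the rates converge coordinatewise, with
$\lb+\mb$ bounded, then each row of $U_t$ converges in $\ell^1$ to the row
for the limiting parameters.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Sort the deletions that hit a marked site by the leftmost marked site
hit. Their total rate is $\mb$ for $i_0$ and $\kappa(m_l)$ for $i_l$. Any
other event changes at most one gap. A gap $m$ grows by $k$ at rate
$m\lambda_k$, and shrinks by $k<m$ at rate $(m-k)\mu_k$. The joint
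generator is therefore $-\mb$ plus one copy of $A$ for each gap.

(ii) The exchange transposes $A$. Write $U_t(m,n)$ as a sum over finite
sequences of jumps, and reverse each sequence.

(iii) The first bound holds because $\kappa\le\mb$. The second holds because
\[
\sum_n\frac{A(m,n)}{n}
=\sum_k\frac{m\lambda_k}{m+k}+\sum_{k<m}\mu_k+a_0\le0 .
\]

(iv) The bound on the means makes $a_0$ and each $\kappa(m)$ converge.
Hence the probability of each finite sequence of jumps up to time $t$,
possibly ending in killing, converges. The limits sum to one, and
Scheff\'e's lemma applies.
\end{proof}

We never need a formula for $U_t$. In the reversible case the semigroup
property is enough, and this is the main idea for two sequences.

\begin{cor}\label{pair}
If $\lambda=\mu$, then $U_t$, known up to a positive factor, determines
$t\lambda_k$ for every $k$.
\end{cor}

\begin{proof}
Absorb $t$ into the rates, and suppose that $U^*_1=cU_1$ for a second set
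of rates $\lambda^*=\mu^*$. The matrices $U_s$ are symmetric and
substochastic, so they are bounded operators on $\ell^2$. They are positive
semidefinite because $U_s=U_{s/2}^2$. Positive square roots are unique, so
$U^*_s=c^sU_s$ for $s=1/2,1/4,\dots$. Divide the entry $(1,1+k)$ by $s$ and
let $s\to0$. This gives $\lambda^*_k=\lambda_k$.
\end{proof}

\section{Counting homologies without an alignment}\label{count}

Let $X$ and $Y$ be sequences of total length $N$. Let $H$ be a fixed set of
pairs $(i,j)$ that forms an increasing matching between some of their
sites. A \emph{column} is a matched pair or an unmatched site. Assume that
the columns are independent, that every letter has law $\pi$, and that
every matched pair has the same joint law $\Pi$. Put
\begin{align*}
\Theta(\alpha,\beta)&=\Pi(\alpha,\beta)-\pi(\alpha)\pi(\beta),\\
H(m,n)&=\{(i,j)\in H:(i+m,j+n)\in H\}\qquad(m,n\ge1).
\end{align*}
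A finite mean gives no rate of convergence for the positions of homologous
sites. We therefore assume nothing further about $H$.

\begin{prop}\label{estimator}
There are statistics $Z_{\alpha\beta}$ and $Z_{\alpha\beta}(m,n)$, computed
from $X$ and $Y$ alone in polynomial time, with the following property. Let
$\varepsilon=(\log N)^{-1/7}$. If $N$ exceeds an absolute constant, then
each of the inequalities
\[
\bigl|Z_{\alpha\beta}-\Theta(\alpha,\beta)|H|\bigr|\le4\varepsilon N,\qquad
\bigl|Z_{\alpha\beta}(m,n)-\Theta(\alpha,\beta)^2|H(m,n)|\bigr|\le4\varepsilon N
\]
holds with probability at least $1-\exp(-N^{1/4})$, whatever $H$ is.
\end{prop}

We correlate sums over blocks, as Daskalakis and Roch \cite{dr} do, but we
search over the blocks. The scale is found by an energy increment argument,
as in regularity lemmas for words \cite{app,ghl}. The concentration bound
follows the decoupling proof of the Hanson--Wright inequality \cite{rv}.

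Suppose at first that $\pi$ is known, and let $f=1_\alpha-\pi(\alpha)$ and
$g=1_\beta-\pi(\beta)$. For the two statistics we use, respectively,
\[
x_i=f(X_i),\ \ y_j=g(Y_j)\qquad\text{and}\qquad
x_i=f(X_i)f(X_{i+m}),\ \ y_j=g(Y_j)g(Y_{j+n}).
\]
Put $(H',\theta')=(H,\Theta(\alpha,\beta))$ in the first case and
$(H',\theta')=(H(m,n),\Theta(\alpha,\beta)^2)$ in the second. The mean of
$x_iy_j$ vanishes unless each site involved is matched to another one
involved. Since $H$ is increasing, this happens only for $(i,j)\in H'$. For
a set $R$ of pairs let $S_R=\sum_{(i,j)\in R}x_iy_j$, omitting undefined
terms. Then
\begin{equation}\label{mean}
\E S_R=\theta'\,|H'\cap R| .
\end{equation}

\subsection*{Concentration}

\begin{lem}\label{conc}
If each $i$ and each $j$ occurs in at most $B\ge1$ pairs of $R$, and
$\varepsilon\le1$, then
$\Pr(|S_R-\E S_R|>\varepsilon N)\le4\exp(-\varepsilon^2N/(4096B))$.
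\end{lem}

\begin{proof}
Write $S_R=S'+S''$, where $S'$ collects the terms in which $x_i$ and $y_j$
use a common column. A column is used by at most four variables, and each
variable shares a column with at most four variables of the other sequence.
So a column affects at most $16$ terms of $S'$. The bounded differences
inequality gives
$\Pr(|S'-\E S'|>\varepsilon N/2)\le2\exp(-\varepsilon^2N/2048)$.

Colour the columns red or blue by fair coins. Let $R'$ be the $0$--$1$
matrix of those pairs in $R$ for which $x_i$ uses only red columns and
$y_j$ only blue ones. Then $S''$ is $4$ or $16$ times the average of
$x\tp R'y$ over colourings. Fix a colouring. The red $x_i$ are independent
of the blue $y_j$. Both $(x_i)$ and $(y_j)$ are martingale differences
bounded by $1$, so $\E e^{\langle v,x\rangle}\le e^{|v|^2/2}$ for all $v$,
and likewise for $y$. With $\zeta$ a standard Gaussian vector,
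\[
\E e^{s\,x\tp R'y}\le\E e^{s^2|R'y|^2/2}=\E e^{s\,\zeta\tp R'y}
\le\E e^{s^2|\zeta\tp R'|^2/2}=\prod_l(1-s^2\sigma_l^2)^{-1/2},
\]
where the $\sigma_l$ are the singular values of $R'$. We have
$\sigma_l\le B$ and $\sum\sigma_l^2\le NB$, so the product is at most
$e^{s^2NB}$ for $|s|\le1/(2B)$. By Jensen's inequality,
$\E e^{sS''}\le e^{256s^2NB}$ for $|s|\le1/(32B)$. Taking
$s=\pm\varepsilon/(1024B)$ gives
$\Pr(|S''|>\varepsilon N/2)\le2\exp(-\varepsilon^2N/(4096B))$.
\end{proof}

\subsection*{A small family of block alignments}

Let $K=\lceil(\log N)^{1/3}\rceil$ and $P=\lfloor\log N/(4\log K)\rfloor$.
Let $N'\in[N,2N]$ be a multiple of $K^{P+1}$. For $1\le p\le P$ put
$B=K^p\le N^{1/4}$. Consider the continuous functions $G$ on $[0,N']$ with
$G(0)=0$ that are linear between successive multiples of $KB$, with slopes
in $\{0,1/K^2,2/K^2,\dots,1\}$. There are $(K^2+1)^{N'/(KB)}$ of them.

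Each $G$ defines \emph{corners} $(u_k,v_k)=(G(kB),kB-G(kB))$ for
$0\le k\le N'/B$, and the set $R$ of integer points in
$\bigcup_k(u_k,u_{k+1}]\times(v_k,v_{k+1}]$. This set satisfies the
hypothesis of Lemma~\ref{conc}. Let $\mathcal R$ consist of these sets, for
all $p$ and $G$, together with the empty set.

\begin{lem}\label{cover}
For large $N$, some $R\in\mathcal R$ has $|H\setminus R|\le\varepsilon N$.
\end{lem}

\begin{proof}
Draw a lattice path of $N'$ steps, each to the right or up, from $(0,0)$
through all points of $H$. Let $F(z)$ be its first coordinate after $z$
steps, and let $F_p$ interpolate $F$ linearly between multiples of $K^p$.
The derivatives $F_p'$ take values in $[0,1]$ and are averages over nested
partitions. By orthogonality, $\sum_{p=1}^P\|F_p'-F_{p+1}'\|_2^2\le N'$.
Hence some $p$ has $\|F_p'-F_{p+1}'\|_1\le N'/\sqrt P$.

Fix this $p$. Obtain $G$ from $F_{p+1}$ by rounding its values at multiples
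of $KB$ down to multiples of $B/K$. On each linear piece of $F_{p+1}$, the
difference $|F_p-F_{p+1}|$ is at most the integral of $|F_p'-F_{p+1}'|$
over that piece. Each piece contains $K$ corners, so
\[
\sum_k|u_k-F(kB)|\le KN'/\sqrt P+N'/K .
\]

A pair $(i,j)\in H\setminus R$ is separated by some corner $k\ge1$, in the
sense that exactly one of $i\le u_k$ and $j\le v_k$ holds. The path is
monotone and passes through $(F(kB),kB-F(kB))$. So either $i$ lies in the
closed interval between $u_k$ and $F(kB)$, or $j$ lies in the closed
interval between $v_k$ and $kB-F(kB)$. Thus corner $k$ separates at most
$2(|u_k-F(kB)|+1)$ pairs. In total,
$|H\setminus R|\le2N'(K/\sqrt P+2/K)=o(\varepsilon N)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{estimator}]
The statistic is
\[
\max_{R\in\mathcal R}S_R+\min_{R\in\mathcal R}S_R .
\]
By (\ref{mean}) and Lemma~\ref{cover}, one of the two extremes of $\E S_R$
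is $0$ and the other is within $\varepsilon N$ of $\theta'|H'|$. Since
$(\log K)/K=o(\varepsilon^2)$, Lemma~\ref{conc} and a union bound show that
all $S_R$ are within $\varepsilon N$ of their means, except with
probability at most $4P\exp(-\varepsilon^2N^{3/4}/8192)$. The error is then
at most $3\varepsilon N$.

Now replace $\pi(\alpha)$ and $\pi(\beta)$ by the observed frequencies in
the longer sequence. These are accurate to $N^{-1/3}$, except with
probability at most $4\exp(-N^{1/3})$. Each $S_R$ has at most $N^{5/4}$
terms, so it changes by at most $4N^{11/12}=o(\varepsilon N)$. Finally,
$S_R$ is a sum over the linear pieces of $G$, so its extremes can be found
by dynamic programming.
\end{proof}

\section{Multiple sequences}\label{multiple}

We can now state the main theorem.

\begin{thm}\label{main}
Under the long indel model, $T$, its edge lengths and $\pi$ are
recoverable. So are all the $Q_e$ and all the rates $\lambda^e_k$ and
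$\mu^e_k$, $k\ge1$, in each of the following cases.
\begin{enumerate}
\item[(a)] All edges have the same rates, and $\lambda=\mu$.
\item[(b)] Each edge has its own rates, with $\lambda^e=\mu^e$ and
exponential tails.
\item[(c)] All edges have the same rates, with exponential tails, and $T$
has at least four leaves. No relation between $\lambda$ and $\mu$ is
assumed. If $\lambda\ne\mu$, the root is recoverable as well.
\end{enumerate}
\end{thm}

The estimators are told which case holds, and nothing else. The proof has
three steps.
\begin{enumerate}
\item Proposition~\ref{estimator} gives the distances between leaves, and
hence the tree. For each pair of leaves it also gives a product of matrices
$U_t$, up to a scalar.
\item These products determine the indel rates. Case (a) is
Corollary~\ref{pair}. In the other cases we pass from each product to a
composition of flows, which can be taken apart.
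\item A compactness argument turns this uniqueness into consistency.
\end{enumerate}

\subsection*{The tree and the gap matrices}

Fix leaves $a\ne b$, and let $w$ be the point nearest to $o$ on the path
between them. Let $W_a$ be the product of the matrices $U_t$ along the path
from $w$ to $a$, and define $W_b$ likewise. Put
\[
M_{ab}=W_a\tp W_b,\qquad V_{ab}=M_{ab}/M_{ab}(1,1),\qquad
\rho_{ab}=\exp\Bigl(-\sum_et_e\mb^e\Bigr),
\]
where the sum is over the path between $a$ and $b$. By
Lemma~\ref{gaps}(ii), $M_{ab}$ is a product of matrices $U_t$ along the
path from $a$ to $b$, with $\lambda$ and $\mu$ exchanged where the path
approaches the root. Its entry $(1,1)$ is positive.

Let $L_v$ be the length of the sequence at a point $v$, and let $H$ be the
set of homologous pairs of sites of $a$ and $b$. The next lemma is proved
in the Appendix.

\begin{lem}\label{lln}
The following limits hold in probability. Running for time $t$ along an
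edge multiplies the length by a factor that tends to $e^{(\lb-\mb)t}$.
Moreover
\[
|H|/L_w\to\rho_{ab},\qquad |H(m,n)|/|H|\to M_{ab}(m,n).
\]
\end{lem}

The letter frequencies at a leaf recover $\pi$. Conditionally on the
indels, Proposition~\ref{estimator} applies to the sequences at $a$ and
$b$, with
\[
\Pi=\operatorname{diag}(\pi)\,e^{J},\qquad J=\sum_et_eQ_e .
\]
Its errors are $o(L)$ in probability. Let $\mathbf1\pi$ be the matrix whose
rows all equal $\pi$, and form
\[
C=\frac{\operatorname{diag}(\pi)^{-1}(Z_{\alpha\beta})}{\sqrt{L_aL_b}}
+\mathbf1\pi ,
\]
using the estimate of $\pi$. By Lemma~\ref{lln}, $C$ tends to
$c(e^J-\mathbf1\pi)+\mathbf1\pi$, where
$c=\exp(-\sum_et_e(\lb^e+\mb^e)/2)$. This matrix fixes the constant
functions and acts as $ce^J$ on functions of mean zero. Its determinant is
therefore $c^{q-1}e^{\tr J}$, and (\ref{scale}) gives
\[
-\frac{\log\det C}{q-1}\to d(a,b).
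\]
Lemma~\ref{additive} now recovers $T$ and its edge lengths.

Fix a letter $\alpha$. The number $\theta=\Theta(\alpha,\alpha)$ is
positive, since $e^J$ is positive definite on $L^2(\pi)$. Hence
\begin{equation}\label{ratios}
\frac{Z_{\alpha\alpha}(m,n)}{Z_{\alpha\alpha}}\to\theta M_{ab}(m,n),\qquad
\frac{Z_{\alpha\alpha}(m,n)}{Z_{\alpha\alpha}(1,1)}\to V_{ab}(m,n).
\end{equation}

A \emph{candidate} is a choice of a root and of indel rates on the true
metric tree, with $\lb+\mb\le2$ on every edge. We require common rates in
cases (a) and (c), and $\lambda=\mu$ in cases (a) and (b). We impose no
tail condition on candidates.

\begin{prop}\label{unique}
A candidate that gives the true matrices $V_{ab}$ for all $a\ne b$ has the
true indel rates. In case (c) with $\lambda\ne\mu$, it also has the true
root.
\end{prop}

In case (a) we have $M_{ab}=U_{d(a,b)}$, so the proposition follows from
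Corollary~\ref{pair}. The next three subsections prove the other cases.

\subsection*{From gap matrices to flows}

For rates with exponential tails, the function
\[
\psi(z)=\sum_k\lambda_k(e^{kz}-1)+\sum_k\mu_k(e^{-kz}-1)
=\sum_{j\ge1}c_jz^j
\]
is analytic in a strip around the imaginary axis. On that axis it is a
Fourier series in the rates, so the $c_j$ determine the rates. Exchanging
$\lambda$ and $\mu$ turns $\psi(z)$ into $\psi(-z)$. Let $\varphi_t(z)$
solve $\partial_t\varphi=\psi(\varphi)$ with $\varphi_0(z)=z$. For a
branching process this is the usual equation for the generating function.
We show that it still governs large gaps, although $A$ does not generate a
branching process.

\begin{lem}\label{flow}
Let $M=U^{(1)}\cdots U^{(p)}$, where each factor is a matrix $U_t$ with its
own rates and its own $t>0$.
\begin{enumerate}
\item[(i)] Suppose that all the rates have exponential tails, and let
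$\Phi=\varphi^{(1)}\circ\dots\circ\varphi^{(p)}$ be the composition of the
corresponding maps $\varphi_t$. For small real $z$, uniformly in $m$,
\[
\log\sum_nM(m,n)e^{nz}=m\Phi(z)+O(1).
\]
\item[(ii)] If $\sum_nM(1,n)e^{nz}<\infty$ for some $z>0$, then the
insertion rates of every factor have exponential tails.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The entries are nonnegative, so it suffices to treat one factor. We have
\[
\sum_nA(m,n)e^{nz}=e^{mz}\bigl(m\psi(z)-r(m,z)\bigr),\qquad
r(m,z)=\sum_k\min(k,m)\mu_ke^{-kz},
\]
and $0\le r\le C_0$ for small $z$ and all $m$. Let $\xi$ be the chain
generated by $A$, started at $m$. For $s\le t$ put
\[
Y^z_s=\exp\Bigl(\xi_s\varphi_{t-s}(z)
+\int_0^sr(\xi_u,\varphi_{t-u}(z))\,du\Bigr),
\]
and put $Y^z_s=0$ after killing. By the identity above, $Y^z$ is a
nonnegative local martingale, and so a supermartingale.

Fix a small $z'>0$. If $|z|$ is small enough, then
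$2\varphi_s(z)\le\varphi_s(z')$ for all $s\le t$, and so
$(Y^z_s)^2\le e^{2C_0t}Y^{z'}_s$. Thus $Y^z$ is bounded in $L^2$ over
stopping times, and is a martingale. The equality
$\E Y^z_t=e^{m\varphi_t(z)}$ proves the claim, with an error of at most
$C_0t$.

(ii) Let $c=e^{-\mb t}/2$. By Lemma~\ref{gaps}(iii), the chain started at
$m$ is alive at time $t$ with probability at least $2c$. It is alive and at
most $cm$ with probability at most $c$. Hence
$\sum_nU_t(m,n)e^{nz}\ge ce^{cmz}$ for $z>0$. Apply this to the factors
after the $j$th, and keep only the entry $(1,1)$ of the factors before it.
We find that $\sum_kU^{(j)}(1,1+k)e^{kz''}<\infty$ for some $z''>0$. A
single jump during the last $t/k$ units of time gives
$U_t(1,1+k)\ge\lambda_k(t/k)e^{-2|a_0|t}$, and the claim follows.
\end{proof}

Now let a candidate have the true matrices $V_{ab}$ in case (b) or (c). By
part (i), applied to the true model, the hypothesis of part (ii) holds for
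the candidate. Using both $M_{ab}$ and $M_{ba}$, we see that its insertion
and deletion rates have exponential tails. By part (i) again, the candidate
and the true model have the same analytic maps
\[
\Phi_{ab}(z)=\lim_{m\to\infty}\frac1m\log\sum_nV_{ab}(m,n)e^{nz}
\]
near $0$. These maps fix $0$ and are invertible there.

\subsection*{Rates that change from edge to edge}

In case (b) an edge $e$ contributes the same map $\varphi_e$ in both
directions. For any two vertices $u$ and $v$, let $\Phi_{uv}$ be the
composition of these maps along the path from $u$ to $v$. Let $a$ be a leaf
and $u$ an internal vertex, and take leaves $b$ and $b'$ in the other two
branches at $u$. As in the familiar cancellation for three leaves
\cite{chang},
\[
\Phi_{ab}\circ\Phi_{b'b}^{-1}\circ\Phi_{b'a}=\Phi_{au}\circ\Phi_{ua}.
\]
If $e$ is the last edge of the path from $a$ to $u$, and $v$ is its other
end, the right side is
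$\Phi_{av}\circ\varphi_e\circ\varphi_e\circ\Phi_{va}$. So once the rates
between $a$ and $v$ are known, we know $\varphi_e\circ\varphi_e$. This is
the flow of $\psi$ for time $2t_e$.

Here $c_1=0$. The coefficient of $z^j$ in this flow, for $j\ge2$, is
therefore $2t_ec_j$ plus a polynomial in $t_e,c_2,\dots,c_{j-1}$. Hence all
the $c_j$ are determined, and with them the rates on $e$. Working inwards
from the leaves, we reach every edge. If $T$ has two leaves, we apply the
last step directly to $\Phi_{ab}$.

\subsection*{Irreversible rates and the root}

In case (c) let $h=-d(o,\cdot)$, and let starred symbols refer to the
candidate. Parametrize the path from $b$ to $a$ by arc length $x$. Then
$\Phi_{ab}$ is the solution map of
\begin{equation}\label{ode}
\frac{dz}{dx}=\psi(h'(x)z)
=\sum_{j\text{ odd}}c_jh'(x)z^j+\sum_{j\text{ even}}c_jz^j ,
\end{equation}
and $c_2>0$. We need a fact about functions on trees.

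\begin{lem}\label{geometry}
Let $T$ have at least four leaves, and let $D=c^*h^*-ch$ for real numbers
$c$ and $c^*$.
\begin{enumerate}
\item[(i)] If $D$ is constant, then $c=c^*$, and either $c=0$ or $o=o^*$.
\item[(ii)] Suppose that $D$ is the same at all leaves, and that some one
value is attained by $D$ in the interior of every edge. Then $D$ is
constant.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Gamma$ be the segment from $o$ to $o^*$. The function $D$ is linear
along $\Gamma$, and has slope $c-c^*$ in directions leading away from
$\Gamma$. If $c=c^*$, then $D$ takes the values $\pm c\,d(o,o^*)$ at the
ends of a path between leaves that contains $\Gamma$. If these values are
equal, $D$ vanishes identically. This proves (i), and also (ii) when
$c=c^*$.

Otherwise we may assume $c>c^*$, changing the sign of $D$ if necessary.
Along any path, $D$ decreases on the approach to $\Gamma$, is linear on
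$\Gamma$, and increases afterwards. So its maximum over an edge is attained
at an end. Let $u$ maximize $D$ among the internal vertices. Then
$D\le D(u)$ on all internal edges, and there is at least one such edge. One
of the three branches at $u$ contains neither $o$ nor $o^*$, and $D$
increases strictly along it. This branch must be a pendant edge, with
$D>D(u)$ in its interior. This contradicts the second hypothesis of (ii).
\end{proof}

For even $l$ put $D_l=c^*_{l-1}h^*-c_{l-1}h$ and $\eta_l=c^*_l-c_l$. We
show by induction that $D_l$ is constant and $\eta_l=0$. By
Lemma~\ref{geometry}(i), this gives $\psi^*=\psi$. If $\lambda\ne\mu$, then
$c_j\ne0$ for some odd $j$, so it also gives $o^*=o$.

We shall use one consequence of Lemma~\ref{additive} twice. If a continuous
function on $T$ integrates to zero along every path between leaves, then it
integrates to zero along every edge. It therefore has a zero in the
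interior of every edge.

\medskip\noindent\emph{The case $l=2$.}
Put $\omega=e^{c_1h}$. The substitution $z=\omega y$ turns (\ref{ode}) into
$y'=c_2\omega y^2+O(y^3)$. Hence
\[
\Phi_{ab}(z)=\frac{\omega(a)}{\omega(b)}\,z
+\frac{\omega(a)}{\omega(b)^2}\Bigl(\int c_2\omega\,dx\Bigr)z^2+O(z^3).
\]
We have $\omega^*=e^{D_2}\omega$. Comparing linear terms shows that
$e^{D_2}$ has a common value $c_0$ at the leaves. Comparing quadratic terms
gives $\int(c_2^*e^{D_2}-c_0c_2)\,\omega\,dx=0$ on every path between
leaves. So $c_2^*e^{D_2}=c_0c_2>0$ somewhere inside every edge. By
Lemma~\ref{geometry}(ii), $D_2$ is constant, and then $c_2^*=c_2$.

\medskip\noindent\emph{The case $l\ge4$.}
By induction the two equations (\ref{ode}) agree up to order $z^{l-2}$.
Substitute $z=\omega y$ in both, with the same $\omega$. Their right sides
then differ by
\[
E'y^{l-1}+\eta_l\,\omega^{l-1}y^l+O(y^{l+1}),
\]
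where $E$ is a function on $T$ with $dE=\omega^{l-2}\,dD_l$. Start both
solutions from $y_0$ at $b$, and expand
\[
y=y_0+p\,y_0^2+O(y_0^3),\qquad
y^*-y=\Delta_1y_0^{l-1}+\Delta_2y_0^l+O(y_0^{l+1}).
\]
The coefficients vanish at $b$ and satisfy
\[
p'=c_2\omega,\qquad\Delta_1'=E',\qquad
\Delta_2'=2p'\Delta_1+(l-1)pE'+\eta_l\,\omega^{l-1}.
\]
Since $\Phi^*_{ab}=\Phi_{ab}$, both $\Delta_1$ and $\Delta_2$ vanish at
$a$. So $E$ has the same value at all leaves. We normalize this value to
zero, and then $\Delta_1=E$. Integration by parts gives
\[
0=\Delta_2(a)=\int\omega\Psi\,dx,\qquad
\Psi=\eta_l\,\omega^{l-2}-(l-3)c_2E .
\]
Thus $\Psi$ has a zero inside every edge. It suffices to show that $D_l$ is
constant, for then $E=0$ and hence $\eta_l=0$.

If $c_1=0$, then $\omega=1$ and $E-D_l$ is constant. So $D_l$ is the same
at all leaves and the same at all zeros of $\Psi$, and
Lemma~\ref{geometry}(ii) applies.

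If $c_1\ne0$, then the case $l=2$ has already given $o^*=o$. Hence
$D_l=\tau h$ with $\tau=c^*_{l-1}-c_{l-1}$. Suppose that $\tau\ne0$. Then
\[
E=\frac{\tau}{(l-2)c_1}\,(\omega^{l-2}-\omega_0),
\]
where $\omega_0>0$ is the common value of $\omega^{l-2}$ at the leaves. In
particular $D_l$ is the same at all leaves. Also $\Psi$ is an affine
function of $\omega^{l-2}$ with a nonzero constant term, so it vanishes for
at most one value of $h$. Lemma~\ref{geometry}(ii) makes $\tau h$ constant,
which is false. So $\tau=0$ and $D_l=0$. This completes the induction and
the proof of Proposition~\ref{unique}.

\subsection*{Estimating the rates}

Specify the root by an edge and a fraction of its length. By Fatou's lemma,
the candidates form a compact set under coordinatewise convergence. By
Lemma~\ref{gaps}(ii) and (iv), each entry of $M_{ab}$ and $V_{ab}$ is
continuous in the candidate and the edge lengths jointly.

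Let $\widehat V_{ab}$ be the estimate in (\ref{ratios}). Using the
estimated tree and edge lengths, choose a candidate that minimizes
\[
\sum_{a\ne b}\sum_{m,n}2^{-m-n}
\min\bigl(1,\,|\widehat V_{ab}(m,n)-V_{ab}(m,n)|\bigr).
\]
Every subsequence of values of $L$ has a further subsequence along which
all the earlier estimates converge almost surely. Along it the sum tends to
zero at the true candidate, and hence at the minimizer. So every limit
point of the minimizers gives the true matrices $V_{ab}$. By
Proposition~\ref{unique}, the estimated rates converge in probability. So
does the estimated root, in case (c) with $\lambda\ne\mu$.

The fitted value of $M_{ab}(1,1)$ converges as well, so (\ref{ratios})
recovers $\theta$. Then
$\theta Z_{\beta\beta'}/Z_{\alpha\alpha}\to\Theta(\beta,\beta')$ for all
letters $\beta,\beta'$, which recovers $e^J$. This matrix has positive
eigenvalues, and its principal logarithm is $J=\sum_et_eQ_e$. Applying
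Lemma~\ref{additive} to each entry gives every $Q_e$. Theorem~\ref{main} is
proved.

\medskip\noindent\textbf{Remark.}
If the true homology structure is given and the letters are ignored, then
$|H|$ and $|H(m,n)|$ can be read off directly. The proof then recovers
everything except $\pi$ and the $Q_e$, with time scaled so that
$\lb+\mb=2$. Case (a) with indels of length one is the first theorem of
\cite{thatte}.

\section{Invertibility of the TKF92 model}\label{tkf92}

In TKF92 a sequence consists of unbreakable fragments whose boundaries are
not observed. Their lengths are independent, and equal $k$ with probability
$(1-r)r^{k-1}$, where $0\le r<1$. Whole fragments are inserted at rate
$\gamma\mu$ and deleted at rate $\mu>0$. Letters are substituted
independently according to a reversible matrix $Q$. The case $\gamma=1$ is
the fragment model of Metzler \cite{metzler}. Scale time so that
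$\mu-\tr Q/(q-1)=1$, and let $L$ be the number of fragments at the root.

\begin{thm}
Under TKF92, the tree, its edge lengths, $\mu$, $r$, $\pi$ and $Q$ are
recoverable.
\end{thm}

\begin{proof}
The fragments follow the model of Section~\ref{model} with
$\lambda_1=\mu_1=\mu$, and Lemma~\ref{lln} applies to them. Their lengths
are independent of the indels. Counting sites multiplies both the sequence
lengths and $|H|$ by factors that tend to $1/(1-r)$. So $T$, its edge
lengths and $\pi$ are recovered as before.

Fix leaves $a$ and $b$, and put $u=\mu\,d(a,b)$ and $p=u/(1+u)$. The gap
chain for fragments is killed at the constant rate $\mu$. Started at $1$,
it otherwise follows the immortal link of TKF91 \cite{tkf91}, so
$M_{ab}(1,1+j)=e^{-u}(1-p)p^j$.

For $n\ge2$, a pair in $H(1,n)$ arises from two adjacent fragments of $a$
whose homologues in $b$ are separated by $j\ge1$ fragments with $n-1$ sites
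in all. Put $g=r+p(1-r)$, and let $F(y)=(1-r)y/(1-ry)$ be the generating
function of a fragment length. Then
\[
\sum_{j\ge1}p^jF(y)^j=\frac{p(1-r)y}{1-gy},\qquad 1-g=(1-r)(1-p).
\]
Only $j<n$ contributes, and distinct pairs use disjoint separating
fragments. The law of large numbers gives
\[
\frac{|H(1,n)|}{|H|}\to(1-r)\,e^{-u}(1-p)\,p(1-r)\,g^{n-2}
=e^{-u}u(1-g)^2g^{n-2}.
\]
Since $|H|/L_a\to e^{-u}$, Proposition~\ref{estimator} yields
\[
\frac{L_a\,Z_{\alpha\alpha}(1,n)}{Z_{\alpha\alpha}^2}\to u(1-g)^2g^{n-2}.
\]
The cases $n=2$ and $n=3$ give $g$ and $u$. Hence we have $\mu$ and
$r=1-(1-g)(1+u)$. Finally
$e^uZ_{\beta\beta'}/L_a\to\Theta(\beta,\beta')$, which gives $Q$ as before.
\end{proof}

\section{Discussion}\label{discussion}

The distribution of indel lengths is usually assumed to lie in a small
parametric family, and is fitted to an estimated alignment.
Theorem~\ref{main} shows that in principle neither the family nor the
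alignment is needed. Distances between conserved markers have been used
before to estimate the number of indels separating two species \cite{osk}.
What makes the whole distribution accessible here is that the gap matrices
form a semigroup, and that their entries can be estimated from the letters.

Our results concern a fixed tree and give no rate of convergence for the
parameters, so they do not replace the sequence length bounds of
\cite{dr,gz} for single-site indels. The counts of Section~\ref{count} take
polynomial time, but we make no such claim for the final minimization. We
do not know whether the tail conditions in cases (b) and (c) can be
removed. Nor do we know whether the rates can be recovered when they are
both irreversible and different on every edge. For substitution models the
analogous result requires triples of leaves \cite{chang}, and we expect
triples to be useful here too.

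\section*{Appendix: Laws of large numbers}

We prove Lemma~\ref{lln}.

\medskip\noindent\emph{Lengths.}
Start with length $n\to\infty$ on an edge, and let $\ell_s$ be the length
at time $s\le t$. Fix $K>e^{|\lb-\mb|t}$, and stop when $\ell_s$ leaves
$[n/K,Kn]$. Insertions at the ends contribute a number of sites that is
bounded in probability. The other changes of length have compensator
\[
\int_0^s\bigl(\lb_\gamma(\ell_u-1)-\mb\,\ell_u\bigr)\,du,\qquad
\lb_\gamma=\sum_kk\gamma^k\lambda_k\to\lb .
\]
The compensated events with $k\le\sqrt n$ form a martingale of variance at
most $\sqrt n\,(\lb+\mb)Knt$. The compensated events with $k>\sqrt n$ have
expected total variation at most
$2Knt\sum_{k>\sqrt n}k(\lambda_k+\mu_k)=o(n)$. By Doob's and Markov's
inequalities,
\[
\ell_s=n+(\lb-\mb)\int_0^s\ell_u\,du+o(n)
\]
in probability, uniformly up to the stopping time. Gronwall's inequality
gives $\ell_s=ne^{(\lb-\mb)s}+o(n)$. In particular, the process is stopped
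before time $t$ with vanishing probability.

\medskip\noindent\emph{Distant sites.}
Let $\rho_a$ be the probability that a site of $w$ survives to $a$, so that
$\rho_{ab}=\rho_a\rho_b$. Put $\sigma_a(g)=\sum_nW_a(g,n)$. This is the
survival probability of the gap chain run from $w$ to $a$ and started at
$g$. By Lemma~\ref{gaps}(iii), at any time the chain is alive and at most
$K$ with probability at most $K/g$. In states above $K$, its killing rate
lies between $\kappa(K)$ and $\mb$. Integrating the equation for the
survival probability gives, for every $K\ge1$,
\[
0\le\sigma_a(g)-\rho_a\le\sum_et_e\bigl(\mb^eK/g+\mb^e-\kappa^e(K)\bigr),
\]
where the sum is over the edges that meet the path. Hence
$\sigma_a(g)\to\rho_a$ as $g\to\infty$, uniformly in $\gamma$. The same
holds for $b$.

\medskip\noindent\emph{Homologies.}
Condition on $L_w$, which tends to infinity in probability. The evolutions
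towards $a$ and $b$ are then independent. By Lemma~\ref{gaps}(i), a site of
$w$ reaches both leaves with probability $\rho_{ab}$. Two sites with gap
$g$ both do so with probability $\rho_{ab}\sigma_a(g)\sigma_b(g)$, which
tends to $\rho_{ab}^2$. Chebyshev's inequality gives
$|H|/L_w\to\rho_{ab}$.

Next fix $m,n,k$. Let $I_i$ indicate that the sites $i$ and $i+k$ of $w$
reach $a$ with gap $m$ and reach $b$ with gap $n$. For $g\ge1$,
Lemma~\ref{gaps}(i) gives
\begin{align*}
\E I_i&=\rho_{ab}\,W_a(k,m)W_b(k,n),\\
\E I_iI_{i+k+g}&=\rho_{ab}\,W_a(k,m)^2W_b(k,n)^2\,\sigma_a(g)\sigma_b(g).
\end{align*}
Here $W_a$ and $W_b$ are formed with the rates $\gamma^j\lambda_j$, and by
Lemma~\ref{gaps}(iv) they converge as $\gamma\to1$. The covariances tend to
zero as $g\to\infty$, so $\sum_iI_i/L_w\to\rho_{ab}W_a(k,m)W_b(k,n)$.

The count $|H(m,n)|$ is the sum of $\sum_iI_i$ over all $k$. By
Lemma~\ref{gaps}(iii), $W_a(k,m)W_b(k,n)\le mn/k^2$. The terms with $k>K$
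therefore contribute at most $L_w\,mn/K$ in expectation. Letting
$K\to\infty$, we obtain $|H(m,n)|/L_w\to\rho_{ab}M_{ab}(m,n)$.\qed

\begin{thebibliography}{99}
\bibitem{app} M. Axenovich, Y. Person and S. Puzynina, A regularity lemma
and twins in words, J. Combin. Theory Ser. A 120 (2013) 733--743.
\bibitem{buneman} P. Buneman, The recovery of trees from measures of
dissimilarity, in: Mathematics in the Archaeological and Historical
Sciences, Edinburgh University Press, 1971, 387--395.
\bibitem{chang} J. T. Chang, Full reconstruction of Markov models on
evolutionary trees: identifiability and consistency, Math. Biosci. 137
(1996) 51--73.
\bibitem{dr} C. Daskalakis and S. Roch, Alignment-free phylogenetic
reconstruction: sample complexity via a branching process analysis, Ann.
Appl. Probab. 23 (2013) 693--721.
\bibitem{ew} S. N. Evans and T. Warnow, Phylogenetic analyses of alignments
with gaps, Technical Report 807, Department of Statistics, University of
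California, Berkeley.
\bibitem{flr} W.-T. L. Fan, B. Legried and S. Roch, Impossibility of
consistent distance estimation from sequence lengths under the TKF91 model,
arXiv:2005.11625.
\bibitem{gz} A. Ganesh and Q. Zhang, Optimal sequence length requirements
for phylogenetic tree reconstruction with indels, arXiv:1811.01121.
\bibitem{ghl} V. Guruswami, X. He and R. Li, The zero-rate threshold for
adversarial bit-deletions is less than 1/2, arXiv:2106.05250.
\bibitem{metzler} D. Metzler, Statistical alignment based on fragment
insertion and deletion models, Bioinformatics 19 (2003) 490--499.
\bibitem{mlh} I. Mikl\'os, G. A. Lunter and I. Holmes, A ``long indel''
model for evolutionary sequence alignment, Mol. Biol. Evol. 21 (2004)
529--540.
\bibitem{mga} M. Mrzik, M. Gil and M. Anisimova, Toward scalable and
coherent statistical inference of evolutionary history with indels,
arXiv:2612.04215.
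\bibitem{osk} A. Y. Ogurtsov, S. Sunyaev and A. S. Kondrashov, Indel-based
evolutionary distance and mouse--human divergence, Genome Res. 14 (2004)
1610--1616.
\bibitem{ph} A. N. Patrinos and S. L. Hakimi, The distance matrix of a
graph and its tree realization, Quart. Appl. Math. 30 (1972) 255--269.
\bibitem{rv} M. Rudelson and R. Vershynin, Hanson--Wright inequality and
sub-gaussian concentration, Electron. Commun. Probab. 18 (2013), no. 82.
\bibitem{steel} M. Steel, Recovering a tree from the leaf colourations it
generates under a Markov model, Appl. Math. Lett. 7 (1994) 19--23.
\bibitem{thatte} B. D. Thatte, Invertibility of the TKF model of sequence
evolution, Math. Biosci. 200 (2006) 58--75.
\bibitem{tkf91} J. L. Thorne, H. Kishino and J. Felsenstein, An
evolutionary model for maximum likelihood alignment of DNA sequences, J.
Mol. Evol. 33 (1991) 114--124.
\bibitem{tkf92} J. L. Thorne, H. Kishino and J. Felsenstein, Inching toward
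reality: an improved likelihood model of sequence evolution, J. Mol. Evol.
34 (1992) 3--16.
\bibitem{xlf} A. Xue, B. Legried and W.-T. L. Fan, Joint identifiability of
ancestral sequence, phylogeny and mutation rates under the TKF91 model,
arXiv:2410.09620.
\end{thebibliography}

\end{document}
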